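\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\graphs}{\mathcal{G}}
\newcommand{\ncgraphs}{\mathcal{G}_{\mathrm{nc}}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\vN}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\rk}{rk}

\title{Sublinear quantum assistance changes the asymptotic preorder of graphs}
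\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct two finite graphs $G$ and $H$ such that $n$ uses of a classical channel with confusability graph $G$, supplemented with $o(n)$ noiseless qubits, can replace $n$ uses of a channel with confusability graph $H$, in the zero-error sense of cohomomorphisms. If the supplement consists of noiseless bits, then linearly many are necessary. The asymptotic preorder of noncommutative graphs therefore does not restrict to the asymptotic preorder of graphs, which settles a question left open by Vrana. It follows that the points of the asymptotic spectrum of graphs that extend to noncommutative graphs are not dense. The quantum protocol rests on the sparsity of the multiplication table. The classical lower bound rests on a rigidity theorem for asymptotically optimal encodings of a certain orthogonality graph.
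\end{abstract}

\section{Introduction}

In zero-error information theory a classical channel is represented by its confusability graph, and a quantum channel by a noncommutative graph \cite{DSW}. Both kinds of objects form preordered semirings, denoted by $\graphs\subseteq\ncgraphs$. The relation $H\le G$ says that the inputs of $H$ can be encoded into inputs of $G$ so that distinguishable pairs stay distinguishable. The associated \emph{asymptotic} preorder compares $n$th powers and allows a supplement of size $o(n)$, which consists of noiseless bits in $\graphs$ and of noiseless qubits in $\ncgraphs$. Zuiddam \cite{Zui}, building on work of Strassen \cite{Str}, showed that the asymptotic preorder of graphs is determined by the asymptotic spectrum $\Delta(\graphs,\le)$, the space of normalized, additive, multiplicative and monotone graph parameters.

How much of this theory is retained when graphs are regarded as noncommutative graphs? With free entanglement all of it is, since every entanglement-assisted spectral point of graphs extends \cite{LZ}. Vrana \cite{Vra} studied the unassisted case. He showed that the Lov\'asz number, the complex fractional Haemers bound and the complement of the projective rank have extensions with every exponent in $[1,\infty)$, whereas the fractional clique cover number has no extension. His obstruction involves an infinite sequence of graphs, so it does not prevent the extendable points from being dense and from deciding every asymptotic inequality between graphs. He accordingly left open whether the two asymptotic preorders agree on $\graphs$ \cite[Section 5, (iii)]{Vra}. In operational terms, the question is whether quantum communication at rate zero can improve the conversion rate between two fixed classical channels.

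Known quantum advantages do not decide this. Sending $\log n$ qubits can save $\Omega(n)$ bits on the Hadamard graphs \cite{BCW,FR}, but these graphs are not the powers of a fixed graph. The protocols that increase the Shannon capacity with entanglement \cite{LMMOR,BBG} or with a noiseless quantum channel \cite{Vra,Amb} consume the quantum resource at a positive rate. Duan \cite{Duan} found quantum channels that are activated by one noiseless qubit and then transmit further qubits, which a classical channel cannot do.

\paragraph{Results.}
We show that the two preorders are different. There are finite graphs $G,H$ and a constant $\epsilon>0$ with the following properties (Theorem~\ref{thm:main} and Corollary~\ref{cor:spectrum}):
\begin{itemize}
\item $H^{\boxtimes n}$ can be encoded into $G^{\boxtimes n}$ together with $o(n)$ noiseless qubits;
\item an encoding of $H^{\boxtimes n}$ into $G^{\boxtimes m}$ alone requires $m\ge(1+\epsilon)n$, and consequently a classical supplement to $G^{\boxtimes n}$ needs at least $\epsilon n$ bits;
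\item the points $f\in\Delta(\graphs,\le)$ with $f(H)>f(G)$ form a nonempty open set, and none of them extends to $\Delta(\ncgraphs,\le)$.
\end{itemize}
In particular, the lower bound cannot be obtained by evaluating an extendable parameter on $G$ and $H$. This excludes the three extendable parameters above and the whole entanglement-assisted spectrum, including the R\'enyi points of \cite{MD}. Our result concerns conversion between graphs. We do not decide whether $o(n)$ qubits can increase the Shannon capacity of a graph.

The protocol places the $n$ channel uses on an expander, and each of them carries some data of its neighbours. Two inputs can then be wrongly confused only if their differences spell out a locally checkable proof that a certain Hamming distance is a large entry of a multiplication table. There are only $o(n)$ such entries, and $o(n)$ qubits detect them all without error. For the lower bound we show that a classical encoding of rate one must also, on a large set of inputs, arrange the channel uses in a network. Every such network admits a proof accepted by the local checks, and we realize one by a pair of inputs.

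Several ingredients have precedents. The local proofs are in the spirit of \cite{GS}, and their analysis is inspired by the expander decompositions in \cite{KT}. The rigidity argument uses frame functions as in Gleason's theorem \cite{Gle}, decorrelation by conditioning \cite{RT}, and dictatorship testing \cite{BLR,PRS}. Lemma~\ref{lem:shatter} is a Sauer--Shelah type version of an induction of Kaibel and Weltge \cite{KW}, and we use it in place of the Frankl--R\"odl theorem \cite{FR}.

\paragraph{Organization of this paper.}
Section~\ref{sec:prelim} fixes notation and lists the standard results that we use. Section~\ref{sec:count} describes the local proof system, and Section~\ref{sec:rigid}, which is independent of it, proves the rigidity theorem. In Section~\ref{sec:sep} we define the two graphs and prove the separation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and noncommutative graphs.}

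Two vertices are \emph{confusable} if they are adjacent or equal. In the strong power $G^{\boxtimes n}$, two words are confusable if they are so in every coordinate. We write $H\le G$ if there is a \emph{cohomomorphism}, i.e.\ a map $V(H)\to V(G)$ that sends non-confusable pairs to non-confusable pairs. By \cite{Zui}, $H^{\boxtimes n}\le G^{\boxtimes n}\boxtimes\overline{K_2}^{\boxtimes o(n)}$ holds iff $f(H)\le f(G)$ for all $f\in\Delta(\graphs,\le)$. The spectrum carries the topology of pointwise convergence.

A noncommutative graph is a self-adjoint space of matrices containing the identity. Here $T\le S$ means that $E_i^*SE_j\subseteq T$ for all $i,j$, for some operators with $\sum_iE_i^*E_i=I$. A graph $G$ corresponds to the span $S_G$ of the matrix units at confusable pairs, and the noiseless quantum channel of dimension $d$ corresponds to $\mathcal I_d=\mathbb CI_d$. We need only one way of producing inequalities. Suppose that $\varphi:V(H)\to V(G)$ is a map and that the unit vectors $\xi_h\in\mathbb C^d$ are orthogonal whenever a non-confusable pair has confusable images. Then the operators $E_h=(|\varphi(h)\rangle\otimes\xi_h)\langle h|$ show that $S_H\le S_G\otimes\mathcal I_d$.

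\subsection{Entropy and combinatorial tools.}

Logarithms are to base $2$. We write $\Ent$, $\vN$ and $\Inf$ for Shannon entropy, von Neumann entropy and mutual information, and use the chain rule, strong subadditivity and Pinsker's inequality freely. Asymptotic statements refer to a sequence of instances with $n\to\infty$. They are uniform in any further choices, as one sees by making the worst choice for each $n$. ``Most'' means all but a fraction $o(1)$. A set of words of length $\Theta(n)$ over a fixed alphabet is \emph{dense} if its density is $2^{-o(n)}$. Specifying $o(n)$ positions and their letters costs $o(n)$ bits, so such data can be made constant by passing to a dense subset. If $T$ is a random set, the subword $Y_T$ is understood to include $T$.

We also use the following results, where $e(B,B')$ is the number of edges between $B$ and $B'$.
\begin{itemize}
\item (Gale \cite{Gal}) Let $\varphi$ be an integer function on the vertices of a graph and $c\in\mathbb N$. An integer flow bounded by $c$ with net outflow at least $\varphi(v)$ at every $v$ exists iff $\sum_{v\in B}\varphi(v)\le c\,e(B,B^c)$ for all vertex sets $B$.
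\item (Erd\H os \cite{Erd}) There are $o(x^2)$ distinct products $ab$ of positive integers $a,b\le x$.
\item (Blum, Luby and Rubinfeld \cite{BLR}) If $\beta:\mathbb F_2^n\to\mathbb F_2$ satisfies $\beta(x)+\beta(y)=\beta(x+y)$ for most pairs, then it agrees with a linear function at most points.
\item (McDiarmid \cite{McD}) If a function of independent variables changes by at most $c_i$ when the $i$th variable changes, then it lies at least $a$ below its mean with probability at most $\exp(-2a^2/\sum_ic_i^2)$.
\end{itemize}

\section{Counting on networks}\label{sec:count}

Let $\cT$ be a set of six \emph{directions}. Three of them are row directions and form the set $\cR$; the others are column directions. A \emph{network} is a finite set $V$ of nodes with a partial injection $v\mapsto tv$ for each $t\in\cT$. We put $0v=v$. If $t(tv)=v$, then $\{v,tv\}$ is an \emph{edge} in direction $t$. Loops and parallel edges are allowed.

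Fix a family of cubic bipartite expanders (see \cite{HLW}), and decompose each into three perfect matchings. The member with $L$ vertices gives a network on $[L]^2$, called the \emph{grid}. Its row directions apply the matchings to the second coordinate, and its column directions apply them to the first. The grid and its rows have spectral gap bounded away from zero. Hence there is an integer $Q$, independent of $L$, such that in either of these graphs a nonempty set $B$ with at most $|B|/Q$ boundary edges contains at least $9/10$ of the nodes.

Let $\cU\in\{\cR,\cT\}$. The \emph{deficiency} $\df(v)$ of a node of a subgraph is the number of directions in $\cU$ in which it has no edge of the subgraph. The deficiency of the subgraph is the sum over its nodes. The subgraph is \emph{$\cU$-full} if it comes with an integer flow on its $\cU$-edges whose net outflow at each node is at least $Q\df(v)-1$. Summing over a component gives the following.
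\begin{equation}\label{eq:full}
\parbox{0.85\textwidth}{In the grid, each $\cU$-component of a $\cU$-full subgraph contains at least $9/10$ of its row (if $\cU=\cR$) or of the grid (if $\cU=\cT$).}
\end{equation}

\subsection{The rule}

Let $M\ge100$. Suppose that each node has a \emph{weight} $w_v\in\{0,\dots,M\}$ and a \emph{state} $\sigma_v$. The labelling by states is \emph{valid} if the following rule accepts $(w_v,\sigma_v,(\sigma_{tv})_{t\in\cT})$ at every node. There is a \emph{blank} state, which is also used for $\sigma_{tv}$ when $tv$ is undefined. A blank node is accepted iff $w_v=0$.

Any other state records the part at $v$ of the objects listed below: membership in sets, incident edges of subgraphs, values of flows on incident edges, and a few integers. The node checks that what it records in direction $t$ agrees with what $tv$ records in that direction, and that the listed conditions hold at $v$. There are three kinds of nonblank nodes.
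\begin{enumerate}
\item \emph{Test nodes} have weight $0$ and take part in one of the following tests.
\begin{enumerate}[(a)]
\item For $t\in\cT$, the state $\mathrm{call}_t$ requires $\sigma_{tv}=\mathrm{answer}_t$, and $\mathrm{answer}_t$ requires $\sigma_{tv}\ne\mathrm{call}_t$. The states $\mathrm{call}_t$ are \emph{alarms}.
\item Let $\cU\in\{\cR,\cT\}$ and let $g$ be $0$ or a column direction. There are disjoint $\cU$-full subgraphs $B_1,B_2$ and a flow on $\cU$-edges whose net outflow at $v$ is positive only if $gv\in B_1$ and negative only if $gv\in B_2$. States with positive outflow are \emph{alarms}.
\end{enumerate}
\item \emph{Free nodes} have arbitrary weights and form a $\cT$-full subgraph.
\item \emph{Counting nodes} form a $\cT$-full subgraph $C$. Some of them form a subgraph $B$ that is both $\cT$-full and $\cR$-full. There are integers $z_v$, in $[0.9M,2M]$ on $B$ and zero elsewhere, and a flow on $C$ with net outflow $w_v-z_v$.

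For each column direction $g$, some nodes of $B$ are marked. The marks agree along the row edges of $B$. Each endpoint of a $g$-edge of $B$ is marked and has an integer load $\ell_g(v)\in[0,3M]$. Two flows on the row edges of $B$ have net outflows $z_v-\ell_g(v)$ and $z_v-\ell_g(gv)$ at the marked nodes, where both loads are read as $0$ if $v$ has no $g$-edge in $B$.
\end{enumerate}
All flows are integral and bounded by $FM$, where $F$ is an absolute constant large enough for the proof of Proposition~\ref{prop:total}. A state therefore consists of $O(\log M)$ bits.

A pair $(w,\sigma)$ is \emph{critical} if $\sigma$ is an alarm, or records membership in $B$, or if $w>0$ and $\sigma$ is not free. A node is critical if $(w_v,\sigma_v)$ is.

\begin{proposition}\label{prop:sound}
If a valid labelling of the grid has a critical node, then $\sum_vw_v=ab\ge\frac34ML^2$ for some positive integers $a\le L$ and $b\le2ML$.
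\end{proposition}
\begin{proof}
Test (a) raises no alarm because the directions are involutions. In test (b), a source of the flow has a sink in the same $\cU$-component of the grid. Since $g$ permutes these components, $B_1$ and $B_2$ would meet the same component, contrary to \eqref{eq:full}. So the critical node is a counting node.

By \eqref{eq:full} there are then no free nodes. Hence $\sum_vw_v=\sum_vz_v$, and $B$ is nonempty. Again by \eqref{eq:full}, $B$ is connected, has at least $0.9L^2$ nodes, and has at most one $\cR$-component in each row. If $B$ has a $g$-edge between the rows $R$ and $gR$, then all of its nodes in both rows are marked, and
\[
\sum_{v\in R}z_v=\sum_{v\in R}\ell_g(v)=\sum_{v\in gR}z_v.
\]
Thus the $a$ rows that meet $B$ have a common sum $b$, and $ab\ge0.81ML^2$.
\end{proof}

\subsection{Arbitrary networks}

A network is \emph{quiet} if no valid labelling with all weights zero contains an alarm. We show that a quiet network with few missing edges admits a counting proof.

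\begin{proposition}\label{prop:total}
There is an absolute constant $\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Let $V$ be a nonempty quiet network in which $tv$ is undefined for at most $\eta|V|$ pairs $(v,t)$. Then there is a set $A$ of at least $(1-2Q\eta)|V|$ nodes, partitioned into components. Some components, covering at least $9/10$ of $A$, are called good, and each good component $K$ has a modulus $1\le a_K\le|K|$ with this property: if the weights vanish outside $A$, and $\sum_{v\in K}w_v$ is a multiple of $a_K$ and at least $0.98M|K|$, then there is a valid labelling with a critical node.
\end{proposition}
\begin{proof}
\emph{Trimming.} Given $\cU$, a subgraph $A_0$ and a positive integer $P$, the \emph{$P$-trimming} is an induced subgraph $A_1$ of $A_0$ that minimizes $P\df(A_1)-|A_1|$. Comparing it with $A_0$, and with $A_1\setminus Z$ for $Z\subseteq A_1$, gives
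\begin{equation}\label{eq:trim}
P\df(A_1)+|A_0\setminus A_1|\le P\df(A_0),\qquad
\sum_{v\in Z}(P\df(v)-1)\le P\,e(Z,A_1\setminus Z),
\end{equation}
where only $\cU$-edges are counted. By Gale's theorem, $A_1$ is $\cU$-full if $P\ge Q$, with flows bounded by $P$.

Each $\cU$-component $K$ of a $2Q$-trimming satisfies
\begin{equation}\label{eq:expand}
e(Z,K\setminus Z)\ge\min(|Z|,|K\setminus Z|)/(4Q)\qquad\text{for all }Z\subseteq K.
\end{equation}
Otherwise, by \eqref{eq:trim}, the subgraph induced on $Z$ has deficiency at most $2e(Z,K\setminus Z)+|Z|/(2Q)<|Z|/Q$, so its $Q$-trimming is nonempty. The same holds for $K\setminus Z$. A unit flow along a path between the two trimmings raises an alarm in test (b) with $g=0$, which is impossible. By \eqref{eq:expand} and Gale's theorem, an integer function on $K$ with sum zero and bounded by $c$ is the net outflow of a flow bounded by $4Qc$.

By test (a), every defined $tv$ gives an edge, so $\df(V)\le\eta|V|$ for $\cU=\cT$. Let $A$ be the $2Q$-trimming of $V$, with its connected components. Call a component $K$ good if $\df(K)\le20\eta|K|$. The size bounds follow from \eqref{eq:trim}. Fix a good $K$. The implicit constants below are absolute.

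\emph{Rows.} Take the $2Q$-trimming of $K$ for $\cU=\cR$, and call its $\cR$-components \emph{rows}. Let $B_0$ be the subgraph of $K$ induced on their union. It misses $O(\eta)|K|$ nodes of $K$ and has $\cT$-deficiency $O(\eta)|K|$.

For a column direction $g$, all $g$-edges of $B_0$ that start in a row $R$ end in a single row $R'$. Otherwise a path in $R$ would raise an alarm in test (b). Call this set of edges, if nonempty, a \emph{link}. It covers the same number $e$ of nodes in $R$ and in $R'$, and the remaining nodes of these rows contribute to the deficiency. Summing over links,
\[
\sum e\,\bigl|\ln|R|-\ln|R'|\bigr|\le\sum\bigl||R|-|R'|\bigr|=O(\eta)|K|.
\]
Let $\mu$ be the median, over nodes of $B_0$, of the size of the row containing the node. Averaging over $\ln\tau$, we find $\tau\in[\mu,1.01\mu]$ such that the union of the rows larger than $\tau$ has $O(\eta)|K|$ boundary edges in $K$. By \eqref{eq:expand} this union has $O(\eta)|K|$ nodes. The same argument applies below $\mu$.

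Delete the rows whose size is outside $[\mu/1.01,1.01\mu]$, and the links that cover less than half of one of their rows. The deficiency remains $O(\eta)|K|$. Now perform a $Q$-trimming for $\cU=\cT$, minimizing only over unions of rows, and call the result $B$. If $\eta_0$ is small, then $|B|\ge0.99|K|$. Gale's theorem, applied with the rows contracted, gives a flow on the links for which the fullness inequality holds after summation over each row. By \eqref{eq:expand}, flows of size $O(1)$ within the rows make it hold at each node. So $B$ is both $\cT$-full and $\cR$-full.

\emph{The labelling.} Let $a_K$ be the number of rows of $B$, and suppose that $\sum_{v\in K}w_v=a_Kb\ge0.98M|K|$. Then $0.95M\le b/|R|\le1.05M$ for every row $R$ of $B$. Take $C=K$, make the other components of $A$ free, and leave the remaining nodes blank. Define $z_v$ by dividing $b$ as evenly as possible over each row. For each $g$, mark the rows that have a $g$-link, and define the loads by dividing $b$ evenly over the endpoints of the link in each such row. These numbers lie in the permitted ranges. The required outflows are $O(M)$ and sum to zero over $K$ and over each marked row respectively, so \eqref{eq:expand} supplies the flows. Every node of $B$ is critical.
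\end{proof}

\section{Rigidity of optimal encodings}\label{sec:rigid}

Let $D$ be a sufficiently large power of two. The set $\Omega$ of \emph{letters} consists of the vectors in $\{\pm1\}^D$ with an even number of minus signs, taken up to a global sign. It is a group under entrywise multiplication. Put
\[
\lambda=\log|\Omega|=D-2,\qquad\kappa=\lambda/\log D,\qquad u_x=x/\sqrt D,
\]
with a fixed choice of signs. For a word $y$, let $u_y$ be the tensor product of the vectors of its letters. Any two letters are connected by a chain of non-orthogonal ones.

Let $\Omega_0$ be the set of letters with coordinate sum zero, and fix $\Omega_1\subseteq\Omega_0$ of size $\lfloor|\Omega_0|/D^3\rfloor$. The \emph{core graph} $\Gamma$ joins $x$ and $y$ if $xy\in\Omega_0\setminus\Omega_1$. Its edges are orthogonal pairs; the other orthogonal pairs are reserved for Section~\ref{sec:sep}. A \emph{basis} is a coset of a subgroup of order $D$ that is a clique of $\Gamma$. A function on $\Omega$ is \emph{quadratic} if it is a linear combination of $1$ and the $x_ix_j$.

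\begin{lemma}\label{lem:frame}
Bases exist, and the following hold.
\begin{enumerate}
\item A function that has the same sum over every basis is quadratic.
\item Let $P_x$ be orthogonal projections that sum to $I$ over every basis and satisfy $P_xP_y=0$ on core edges. Then $P_xP_yP_x=\langle u_x,u_y\rangle^2P_x$ for all $x,y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Identify $[D]$ with $\mathbb F_2^{\log D}$ at random. The characters of this space form a subgroup of $\Omega$ contained in $\Omega_0\cup\{1\}$. It meets $\Omega_1$ with probability at most $D^{-2}$, and otherwise its cosets are bases. A non-quadratic character of $\Omega$ has the form $\prod_{i\in Z}x_i$ with $4\le|Z|=2j\le D/2$. It is trivial on the subgroup iff the elements of $Z$ sum to zero, which has probability
\[
\frac1D\left(1+(-1)^j(D-1)\binom{D/2}{j}\Big/\binom D{2j}\right)\ge\frac1{2D}.
\]
So the character is trivial on some subgroup whose cosets are bases, and the corresponding Fourier coefficient of the function vanishes.

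(ii) By translation we may assume that $x$ is the all-ones letter. The function $f(y)=P_xP_y$ is quadratic by (i), and vanishes on $\Omega_0\setminus\Omega_1$. Scalar quadratic functions on $\Omega_0$ form a space of dimension at most $D^2$ that is invariant under a transitive group. Each of them therefore satisfies $\max|g|^2\le D^2\,\E|g|^2$, so it is zero or has support of density at least $D^{-2}$. Thus $f$ vanishes on $\Omega_0$.

Write $f=c+\sum_{i<j}c_{ij}y_iy_j$. Varying the signs of two pairs $y_i=-y_j$ and $y_k=-y_l$ within $\Omega_0$ gives $c_{ik}+c_{jl}=c_{il}+c_{jk}$ for distinct indices. Hence $c_{ij}=b_i+b_j$ for some operators $b_i$, and $f=(\sum_iy_i)(\sum_ib_iy_i)$. Therefore $P_xP_yP_x=ff^*=(\sum_iy_i)^2g(y)$, where $g=g_0+\sum_{i<j}g_{ij}y_iy_j$. The left side is quadratic in $y$, so the $g_{ij}$ sum to zero over the six pairs in any four-element set. The inclusion matrix of pairs in four-element sets has independent columns for $D\ge6$, so $g$ is constant. Setting $y=x$ determines the constant.
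\end{proof}

An \emph{encoding} is a map $x\mapsto(W(x),Y(x))$ from $\Omega^n$ to $\mathcal W\times\Omega^m$, with $\mathcal W$ any finite set, such that the vectors $\psi_x=|W(x)\rangle\otimes u_{Y(x)}$ of two words are orthogonal whenever the words form a core edge in some position. Let $X$ be uniform on $\Omega^n$, and let $\Psi$ be a quantum system in the state $\psi_X$. Partitioning $\Omega^n$ into products of bases shows that $\vN(\Psi)\ge n\log D$. A sequence of encodings is \emph{tight} if $m=n+o(n)$ and $\vN(\Psi)=n\log D+o(n)$.

Our aim is to show that tight encodings act letter by letter on a dense set. We first show that they are nearly injective and make almost no use of $W$.

\begin{lemma}\label{lem:inject}
For tight encodings, $\Ent(W)=o(n)$ and $\Ent(X|Y)=o(n)$.
\end{lemma}
\begin{proof}
We have $\vN(\Psi)=\sum_i\Inf(X_i;\Psi|X_{<i})$. Fix $i$ and a value of $X_{<i}$. Let $\rho_x$ be the state of $\Psi$ given $X_i=x$, and let $P_x$ be its support projection. Write $\rho_b$ and $\rho$ for the averages of $\rho_x$ over a basis $b$ and over $\Omega$. Since $P_xP_y=0$ on core edges, the mutual information equals $\log D$ plus the average relative entropy of $\rho_b$ with respect to $\rho$, over any partition into bases. For most $(i,X_{<i})$, Pinsker's inequality thus gives $\|\rho_b-\rho\|_1=o(1)$ for every basis.

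Consider any sequence of such ensembles, together with projections $\Pi$ onto sets of values of $W$. The projection $\Pi$ commutes with all $\rho_x$ and $P_x$, and $P_x$ commutes with $\rho_b$ when $x\in b$. Along a subsequence, the functionals $\operatorname{Tr}(\rho\,\cdot)$ on polynomials in $\Pi$ and the $P_x$ therefore converge to a tracial state $\tau$. It is faithful on its GNS representation, and it vanishes on the projections $I-\sum_{x\in b}P_x$. So Lemma~\ref{lem:frame}(ii) applies in this representation. In particular,
\[
\langle u_x,u_y\rangle^2\tau(\Pi P_x)=\tau(\Pi P_xP_y)=\langle u_x,u_y\rangle^2\tau(\Pi P_y).
\]
Hence $\lim\operatorname{Tr}(\Pi\rho_x)=D\tau(\Pi P_x)$ does not depend on $x$. As $\Pi$ was arbitrary, $\Inf(X_i;W)\to0$ in these ensembles. Summing over $i$ gives $\Ent(W)=o(n)$.

Let $x\ne y$. If a value of $(W,Y)$ is compatible with both $X_i=x$ and $X_i=y$, then its vector is fixed by $P_x$ and $P_y$. For every $j$, the probability of this is at most $\operatorname{Tr}\rho(P_xP_yP_x)^j$, which tends to $\langle u_x,u_y\rangle^{2j}\tau(P_x)$. The probability therefore tends to zero. This gives $\Ent(X|W,Y)=\sum_i\Ent(X_i|X_{<i},W,Y)=o(n)$, and the claim follows.
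\end{proof}

For a random word $Y\in\Omega^m$ and a random variable $U$, let $\rk(Y|U)$ be the dimension of the span of the vectors $u_y$ over the conditional support of $Y$. The next lemma says that a word whose rank is as small as its entropy permits varies in as few positions as possible.

\begin{lemma}\label{lem:subcube}
Suppose that $\kappa\,\E\log\rk(Y|U)\le\Ent(Y|U)+o(m)$. Then there is a set $T\subseteq[m]$, a function of $(U,Y)$, such that $\lambda\,\E|T|\le\Ent(Y|U)+o(m)$ and $\Ent(Y_{T^c}|U)=o(m)$.
\end{lemma}
\begin{proof}
\emph{Sets of letters.} A nonempty $Z\subseteq\Omega$ of rank $d$ satisfies $|Z|\le d^\kappa$, with equality only for singletons and for $\Omega$. Indeed, $|Z|\le2^{d-1}$, since some $d$ coordinates determine a vector in the span. The concave function $\kappa\log d-(d-1)$ vanishes at $1$ and is positive at $D-2$, which covers $d\le D-2$. The coordinates of a random even sign vector are four-wise independent, so a nonzero linear form $\ell$ is nonzero with probability at least $(\E\ell^2)^2/\E\ell^4\ge1/3$. This covers $d=D-1$, because $(1-1/D)^\kappa>2/3$.

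\emph{One coordinate.} Let $P$ be a distribution on $\Omega$, and let $V_y$ be subspaces of a common finite-dimensional space, with dimensions $r_y$ that are positive exactly on the support of $P$. Put $R=\dim\sum_yu_y\otimes V_y$ and $R'=\dim\sum_yV_y$, and define
\[
\delta=\log R-\E_P\log r_y-\Ent(P)/\kappa,\qquad\delta'=\log R'-\E_P\log r_y.
\]
We claim that $\delta\ge0$, and that if $\delta\to0$, then $\delta'\to0$ and every limit of $P$ is a point mass or uniform.

Choosing independent letters greedily in order of decreasing $r_y$ gives
\[
R\ge\int_0^\infty\rk\{y:r_y>a\}\,da\ge\int_0^\infty|\{y:r_y>a\}|^{1/\kappa}\,da\ge\|r\|_\kappa.
\]
Moreover, $\log\|r\|_\kappa-\E_P\log r_y-\Ent(P)/\kappa$ is $1/\kappa$ times the relative entropy of $P$ with respect to the distribution proportional to $r_y^\kappa$. So $\delta\ge0$. If $\delta\to0$, then any limit of $r/R$ gives equality throughout. By strict convexity of the norm and the previous paragraph, this limit is the indicator of a letter or the constant $1/D$, and $P$ tends to its $\kappa$th power.

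Applying a functional that vanishes on no $u_y$ shows that $R'\le R$, which gives $\delta'\to0$ in the first case. In the second case, $\bigoplus_{y\in b}u_y\otimes V_y$ has dimension $R-o(R)$ for every basis $b$. Intersecting it with $u_{y'}\otimes V_{y'}$ shows that $V_y\cap V_{y'}$ has codimension $o(R)$ in $V_{y'}$ whenever $y,y'$ are non-orthogonal. By connectivity $R'=R/D+o(R)$, and again $\delta'\to0$. This proves the claim. Since always $\delta'\le\delta+\log D$, for each $\epsilon>0$ there is $p\in(0,1)$ such that
\begin{equation}\label{eq:onestep}
\delta\ge(1-p)(\delta'-\epsilon)
\end{equation}
for all choices of $P$ and the $V_y$.

\emph{All coordinates.} Let $h(p)=\E\,\Ent(Y_Z|U)$, where $Z$ contains each position independently with probability $p$. This function is concave by submodularity. Go through the positions in order, revealing those in $Z$ and discarding the others. Track the rank of the remaining word, conditional on $U$ and the revealed letters. Each step is an instance of the one-coordinate situation, and the expected decrease of the logarithm of the rank is $\delta+\Ent(P)/\kappa-(1-p)\delta'$. Therefore
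\begin{equation}\label{eq:telescope}
\E\log\rk(Y|U)=\frac{h(p)}{p\kappa}+\sum_j\E[\delta_j-(1-p)\delta'_j].
\end{equation}
The hypothesis and \eqref{eq:onestep} give $h(p)\le ph(1)+(1-p)\kappa\epsilon m+o(m)$. By concavity, $h(p')\le p'h(1)+\kappa\epsilon m+o(m)$ for $p'\le p$. We may take $\epsilon$ arbitrarily small and $p$ arbitrarily close to $1$, so $h(p')=p'h(1)+o(m)$ for all $p'$.

Now reveal all positions in a random order, and let $P_j$ be the conditional law of the $j$th revealed letter. By \eqref{eq:telescope} with $p=1$, we have $\sum_j\E\delta_j=o(m)$. The numbers $\E\,\Ent(P_j)$ are nonincreasing, and their partial sums are $jh(1)/m+o(m)$. So at some step $j=o(m)$ both $\E\delta_j=o(1)$ and $\E\,\Ent(P_j)\le h(1)/m+o(1)$. The reverse of the last inequality holds up to $o(1)$ for every set of earlier positions, so we may fix such a set $Z$ for which both estimates hold. Given $(U,Y_Z)$, most letters are then nearly deterministic or nearly uniform, and their entropies have expected sum at most $h(1)+o(m)$. Let $T$ consist of the positions whose conditional entropy exceeds $\lambda/2$.
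\end{proof}

\begin{theorem}\label{thm:rigid}
For tight encodings there are a dense set $A\subseteq\Omega^n$, a set $I$ of $n-o(n)$ positions, an injection $\pi:I\to[m]$ and permutations $\theta_i$ of $\Omega$ such that $W$ is constant on $A$ and $Y_{\pi(i)}(x)=\theta_i(x_i)$ for all $x\in A$ and $i\in I$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inject}, $\Ent(Y)=\lambda m-o(n)$. Consequently
\begin{equation}\label{eq:subword}
\Ent(Y_T)=\lambda\,\E|T|+o(n)\qquad\text{whenever }\Ent(T)=o(n).
\end{equation}

\emph{Step 1: input sets correspond to output sets.} Let $S\subseteq[n]$ and $U=(X_{S^c},W)$. Fix a value of $W$ and a product of bases on $S^c$. Different values of $X_{S^c}$ in this product give orthogonal spans in a space of dimension $D^m$. Jensen's inequality and $\Ent(W)=o(n)$ therefore give $\E\log\rk(Y|U)\le|S|\log D+o(n)$. Also $\Ent(Y|U)=\lambda|S|+o(n)$. Lemma~\ref{lem:subcube} yields a set $T_S=T_S(X)$ with $\E|T_S|\le|S|+o(n)$ such that the word $Y^S$, obtained from $Y$ by erasing the positions in $T_S$, satisfies $\Ent(Y^S|X_{S^c})=o(n)$.

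It follows that $\Inf(Y^S;Y^{S^c})=o(n)$. Reveal the pairs $(Y^S_j,Y^{S^c}_j)$ in a random order. The mutual informations within the pairs, each conditional on the earlier pairs, sum to $o(n)$. So after a suitable number $o(n)$ of steps, with history $Z$, for most $(j,Z)$ the variables $Y^S_j$ and $Y^{S^c}_j$ are nearly independent and $Y_j$ is nearly uniform.

Consider two independent variables, each of which either shows a common uniform letter or is erased, with erasure probabilities $p,p'$. If $p,p'<1$, they can only ever show one fixed letter, so $p,p'\ge1-1/|\Omega|$. Hence $p+p'\ge1$ always, with equality only if $\{p,p'\}=\{0,1\}$. In our situation the mean of $p+p'$ is at most $1+o(1)$. By compactness, $Z$ determines $T_S$ up to $o(n)$ expected errors, and $T_{S^c}$ is its complement up to $o(n)$ expected errors. Thus $\E|T_S|=|S|+o(n)$, and with \eqref{eq:subword} we obtain
\[
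\Ent(T_S)=o(n),\qquad\Ent(Y_{T_S}|X_S)=o(n),\qquad\Ent(X_S|Y_{T_S})=o(n).
\]

Let $l$ be fixed and let $S_1,\dots,S_l$ be random sets, each independent of $X$, with $\Inf(X;S_1,\dots,S_l)=o(n)$. Given these sets, $X$ on a union of some $S_a$ and $Y$ on the corresponding union of the $T_{S_a}$ determine each other up to entropy $o(n)$. By \eqref{eq:subword}, applied conditionally, the two unions have the same expected size up to $o(n)$. Inclusion--exclusion gives the following.
\begin{equation}\label{eq:boolean}
\parbox{0.85\textwidth}{Each Boolean combination of the $T_{S_a}$ has the same expected size as that combination of the $S_a$, up to $o(n)$.}
\end{equation}

\emph{Step 2: a map between positions for each input.} For fixed $(x,j)$, let $\beta(S)\in\mathbb F_2$ indicate whether $j\in T_S(x)$. Let $S,S',S''$ be independent uniform sets. By \eqref{eq:boolean}, for most $(x,j)$ the identities
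\[
\beta(S)+\beta(S')=\beta(S\triangle S'),\qquad
\beta(S)\beta(S')=\beta(S'')+\beta(S''\triangle(S\cap S'))
\]
hold with probability $1-o(1)$. By the first and \cite{BLR}, $\beta$ is close to a parity. A parity of two or more positions violates the second with probability at least $1/4$, since that identity is then a nontrivial quadratic equation over $\mathbb F_2$. The empty parity is rare because $\E|T_S|=m/2+o(n)$. So there are maps $\iota_x:[m]\to[n]$ with $\E|T_S(X)\triangle\iota_X^{-1}(S)|=o(n)$ for uniform $S$.

Let $I_x\subseteq[n]$ be any sets of size $o(n)$. Choose $S_1,\dots,S_l$ uniformly subject to agreeing on $I_X$. Then \eqref{eq:boolean} applies to their intersection and gives $\frac12\E|\iota_X^{-1}(I_X)|\le2^{-l}n+o(n)$. As $l$ is arbitrary, $\E|\iota_X^{-1}(I_X)|=o(n)$. A map has at most $m/c$ fibres larger than $c$. It follows that for each $\epsilon>0$ there is a constant $c$ such that, for large $n$ and at least $2/3$ of all $x$, the fibres of $\iota_x$ larger than $c$ cover at most $\epsilon n/20$ positions.

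\emph{Step 3: one map for many inputs.} For a suitable choice of the $o(n)$ terms, Markov's inequality shows that most pairs $(x,S)$ are \emph{typical} in the following sense:
\begin{enumerate}[(a)]
\item $|T_S(x)\triangle\iota_x^{-1}(S)|=o(n)$;
\item the value $(W(x),T_S(x))$ has probability at least $2^{-o(n)}$;
\item the value $Y_{T_S}(x)$ has probability at least $2^{-o(n)}$ given $X_S=x_S$;
\item the word $Y(x)$ has at most $2^{o(n)}$ preimages.
\end{enumerate}
Fix $\epsilon$. Let $A_0$ consist of the $x$ that satisfy the fibre bound and are typical with most $S$; its density is at least $1/2$. Choose $x,x',S$ independently and uniformly. By (b) and Cauchy--Schwarz, with probability at least $2^{-o(n)}$ both words are in $A_0$, both are typical with $S$, and they have the same $(W,T_S)$. In that event $|\iota_x^{-1}(S)\triangle\iota_{x'}^{-1}(S)|=o(n)$.

Suppose that $x,x'\in A_0$ and that $\iota_x,\iota_{x'}$ differ in more than $\epsilon n$ positions. At least $0.9\epsilon n$ of these lie in fibres of size at most $c$ for both maps, and each belongs to the symmetric difference with probability $1/2$. By McDiarmid's inequality, the event has probability $e^{-\Theta(n)}$ or less for such a pair. Hence there are a map $\iota$ and a dense $A\subseteq A_0$ on which $W$ is constant and $\iota_x$ differs from $\iota$ in at most $\epsilon n$ positions. Letting $\epsilon\to0$ slowly, we replace $\epsilon n$ by $o(n)$.

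\emph{Step 4: letters.} From now on let $X$ be uniform on $A$. By (a), (c) and (d),
\[
\E_S\,\Ent(Y_{\iota^{-1}(S)}|X_S)=o(n),\qquad\Ent(Y)=\lambda m-o(n).
\]
Put $V_i=(X_i,Y_{\iota^{-1}(i)})$ and $g(p)=\E\,\Ent(V_S)$, where $S$ contains each position with probability $p$. The function $g$ is concave, with $g(1/2)\le\lambda n/2+o(n)$ and $g(1)=\lambda n-o(n)$. So $g(p)\le p\lambda n+o(n)$ for $p\le1/2$.

Let $p\to0$ slowly and put $Z=(S,V_S)$. Then $\Inf(X;Z)=o(n)$ and
\[
\sum_i\Ent(V_i|Z)\le g'(p)\le g(p)/p\le\lambda n+o(n).
\]
Since $\sum_i\Ent(X_i|Z)\ge\lambda n-o(n)$, we get $\sum_i\Ent(Y_{\iota^{-1}(i)}|X_i,Z)=o(n)$. This implies $\Ent(Y|Z)\le\lambda|\iota([m])|+o(n)$, so the image of $\iota$ has $n-o(n)$ elements. Let $\pi$ be a right inverse of $\iota$ on this image.

For most $(i,Z)$, the letter $Y_{\pi(i)}$ is nearly uniform and nearly a function of $X_i$, and such a function must be a permutation $\theta_i$. Fix a typical value of $Z$, which leaves a dense set. For most of its words, $Y_{\pi(i)}=\theta_i(x_i)$ holds outside $o(n)$ positions. Pass to a dense subset on which the set of these positions is constant.
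\end{proof}

\section{Separation of the asymptotic preorders}\label{sec:sep}

\subsection{The graphs}

Let $M$ be a sufficiently large constant. Encode the states of Section~\ref{sec:count} by strings in $\{0,1\}^s$, with $s=\Theta(\log M)$ and the blank state encoded by zero. A node whose own string is unused is rejected by the rule. Let $D$ be the power of two with $s\le D<2s$.

A \emph{key} is an $M$-element subset of $[3M]$. Let $\cK$ be the set of keys, and put $w(k,k')=|k\setminus k'|$.

Choose $e\in\Omega_1$ and a letter $e'$ with two minus signs such that $ee'\notin\Omega_0$. Split each coset of $\{1,e,e',ee'\}$ into a triple $(x,xe',xe)$, whose members are called positive, neutral and negative, and a singleton. Two letters \emph{conflict} if they are the positive and the negative member of one triple. Conflicting letters are orthogonal, and no triple contains a core edge.

A \emph{register} is a word of $s$ blocks of $s$ letters. For registers $d,d'$, let the $i$th bit of $\sigma(d,d')\in\{0,1\}^s$ indicate whether they conflict in at least two positions of the $i$th block. The elements of $\cT\cup\{0\}$ are called \emph{ports}. The next lemma provides the graphs that will force an encoding to copy registers faithfully. We write $\Gamma(r)$ for the neighbourhood of $r$.

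\begin{lemma}\label{lem:labels}
There are graphs $\Gamma_{t,d}\supseteq\Gamma$ on $\Omega$, indexed by ports and registers, whose edges are orthogonal pairs and which have the following property. If a permutation $\theta$ of $\Omega$ maps core edges to orthogonal pairs, and $\theta(\Gamma_{t,d}(r))\subseteq\Gamma_{t',d'}(\theta r)$ for some letter $r$, then $(t,d)=(t',d')$.
\end{lemma}
\begin{proof}
Such a $\theta$ maps bases to orthonormal bases, so $r\mapsto u_{\theta r}u_{\theta r}^{T}$ is quadratic by Lemma~\ref{lem:frame}(i). It is thus determined by its values on a fixed set of at most $D^2$ letters. There are therefore $2^{O(D^3)}$ choices of $(\theta,r,t,d,t',d')$.

Add each orthogonal non-core pair to each $\Gamma_{t,d}$ independently with probability $1/2$. At least $|\Omega_1|$ letters orthogonal to $r$ have images outside $\Gamma(\theta r)$. If $(t,d)\ne(t',d')$, each of them independently violates the inclusion with probability at least $1/4$. As $|\Omega_1|=2^{D-O(\log D)}$, the union bound finishes the proof.
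\end{proof}

\begin{definition}
A vertex of $G$ is a tuple $(k,(d_t)_t,(r_t)_t)$ consisting of a key and, for each port $t$, a register $d_t$ and a letter $r_t$. The vertices of $H$ are those tuples in which all seven registers equal a common register $d$.

Two tuples are \emph{separated} if $d_0,d_0'$ form a core edge in some position, or if for some port $t$ the pair $r_t,r_t'$ is a core edge, or if for some port $t$ we have $d_t=d_t'$ and $r_t,r_t'$ is an edge of $\Gamma_{t,d_t}$.
\begin{itemize}
\item Two vertices of $G$ are confusable if they are not separated and the rule accepts a node with weight $w(k,k')$, state $\sigma(d_0,d_0')$ and neighbouring states $\sigma(d_t,d_t')$, $t\in\cT$.
\item Two vertices of $H$ are confusable if they are not separated and $(w(k,k'),\sigma(d,d'))$ is not critical.
\end{itemize}
\end{definition}
Both relations are symmetric and reflexive. To distinguish the two sides of a cohomomorphism, we call the coordinates of $H^{\boxtimes n}$ \emph{cells} and those of $G^{\boxtimes m}$ \emph{nodes}.

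\subsection{The quantum protocol}

\begin{proposition}\label{prop:quantum}
$S_H^{\otimes n}\le S_G^{\otimes n}\otimes\mathcal I_2^{\otimes o(n)}$.
\end{proposition}
\begin{proof}
First let $n=L^2$, and index both cells and nodes by the grid. Encode the input $(k_v,d_v,(r_{v,t})_t)_v$ by sending $(k_v,(d_{tv})_t,(r_{tv,t})_t)$ at node $v$.

Suppose that two non-confusable inputs have confusable images. A separation at a cell would be reproduced at some node, so no cell is separated. The states $\sigma(d_v,d_v')$ therefore form a valid labelling with a critical node, for the weights $w(k_v,k_v')$. By Proposition~\ref{prop:sound}, the total weight $w$ lies in
\[
\mathcal P=\{ab:a,b\in[2ML],\ 4ab\ge3Mn\},
\]
and $|\mathcal P|=o(n)$ by the theorem of Erd\H os.

Write the keys of an input as a vector $\chi\in\{\pm1\}^{3Mn}$, so that $\langle\chi,\chi'\rangle=3Mn-4w$. The nonzero vectors
\[
\xi_\chi=\bigotimes_{j\in\mathcal P}\left(\chi\oplus\sqrt{4j-3Mn}\right)
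\qquad\text{satisfy}\qquad
\langle\xi_\chi,\xi_{\chi'}\rangle=\prod_{j\in\mathcal P}4(j-w),
\]
which vanishes for $w\in\mathcal P$. Their coordinates are polynomials of degree at most $|\mathcal P|$ in the signs. So they span a space of dimension at most $\sum_{i\le|\mathcal P|}\binom{3Mn}{i}=2^{o(n)}$, and normalizing them proves the claim for these $n$.

For general $n$ and any $\delta>0$, fix a grid for which at most $\delta L^2$ qubits suffice. Split the input into blocks of $L^2$ cells and send the remaining cells noiselessly. This uses at most $\delta n+O(1)$ qubits.
\end{proof}

\subsection{Classical encodings}

We next show that a classical encoding of rate one must copy registers as the protocol above does, although along a network of its own choice that may depend on the keys.

\begin{proposition}\label{prop:wiring}
Consider cohomomorphisms from $H^{\boxtimes n}$ to $G^{\boxtimes m}$ with $m=n+o(n)$. For at least half of all $\mathbf k\in\cK^n$ there are a dense set of inputs among those with keys $\mathbf k$, a set $V_0$ of $m-o(n)$ nodes, and injections $\pi_t:V_0\to[n]$, one for each port, such that on this set of inputs:
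\begin{enumerate}
\item all output keys, and all outputs at nodes outside $V_0$, are constant;
\item at $v\in V_0$, the register $d_t$ equals the register of the cell $\pi_t(v)$, and the letter $r_t$ is a function of the letter $r_t$ of that cell.
\end{enumerate}
\end{proposition}
\begin{proof}
By the \emph{letters of a tuple} we mean the $q=s^2+7$ letters in $d_0$ and $(r_t)_t$. Suppose that two vertices of $G$ have equal keys and that at most one pair of corresponding letters is orthogonal. Then their state is blank, so they are confusable unless that pair separates them. In particular, if we assign to an output the tensor product of the vectors $|k\rangle$ of its keys and the vectors of its letters, then non-confusable outputs receive orthogonal vectors. So for each fixed $\mathbf k$ we obtain an encoding of $\Omega^{qn}$ in the sense of Section~\ref{sec:rigid}, with $W$ the word of output keys.

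\emph{Tightness.} Take a uniform input. Let $X^j$ be the word of the $j$th letters of all cells, and let $X^{-j}$ denote the other letters. When $X^{-j}$ ranges over a product of bases, inputs with different $(\mathbf k,X^{-j})$ are non-confusable: either they are separated, or some cell has positive weight and blank state. Hence
\[
\vN(\Psi|\mathbf k,X^{-j})\le m\log(|\cK|D^q)-n\log(|\cK|D^{q-1})=n\log D+o(n).
\]
As the $X^j$ are independent,
\[
\vN(\Psi|\mathbf k)\le\sum_j\Inf(X^j;\Psi|\mathbf k,X^{-j})\le qn\log D+o(n).
\]
The entropy is at least $qn\log D$ for every $\mathbf k$, so the encoding is tight for at least half of all $\mathbf k$. Fix one of them, and take $A,I,\pi,\theta_i$ from Theorem~\ref{thm:rigid}. Shrinking $I$ and $A$, we may assume that $I$ consists of the letters of $n'=n-o(n)$ whole cells, and that the input letters outside $I$ and the output letters outside $\pi(I)$ are constant.

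\emph{Changing one cell.} For each of these cells $c$, join two distinct elements of $\Omega^q$ if their images under the $\theta_i$ are non-orthogonal in every position. This graph is regular and connected. Let $X$ be uniform on $A$, and let the $Z_c$ be independently chosen uniform edges at the $X_c$. For the uniform distribution on all words, $X_c$ would be uniform on the two ends of $Z_c$. Since $A$ is dense, the chain rule for relative entropy gives
\[
\sum_c\Ent(X_c|Z_c,X_{<c},Z_{>c})=\Ent(X|Z)\ge n'-o(n).
\]
By connectivity, only the uniform law of $X_c$ has $\Ent(X_c|Z_c)=1$. By compactness, the law of $X_c$ given $(X_{<c},Z_{>c})$ is nearly uniform in most cases, and in particular has full support. So for most $(x,c)$, every value of the cell $c$ is taken by some $x'\in A$ whose output letters are non-orthogonal to those of $x$ in all positions that do not come from $c$.

Take such a pair $(x,c)$. Let $d$ be the register of $c$, and let $r$ be its letter at port $t$, in position $i$. Choose $x'$ so that within $c$ only $r$ is changed, to any neighbour in $\Gamma_{t,d}$. The inputs are separated, so the outputs must be separated by the letter in position $\pi(i)$. Thus
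\[
\theta_i(\Gamma_{t,d}(r))\subseteq\Gamma_{t',d'}(\theta_ir).
\]
Here $t'$ is the port of $\pi(i)$ and $d'$ is the register at that port in the output of $x$. If $\pi(i)$ lies in a register instead, the inclusion holds for every $(t',d')$.

For most cells, every letter $r$ occurs in this way at every port, so these $\theta_i$ map core edges to orthogonal pairs. By Lemma~\ref{lem:labels}, $\pi(i)$ is then a port position, with $t'=t$ and $d'=d$. Pass to a dense subset on which this conclusion holds outside a fixed set of $o(n)$ cells. Let $V_0$ consist of the nodes whose seven port letters all come from the remaining cells, and let $\pi_t(v)$ be the cell that supplies port $t$. Finally, make the outputs at the other $o(n)$ nodes constant.
\end{proof}

To turn a valid labelling into a pair of inputs we need exact control of conflicts inside a dense set.

\begin{lemma}\label{lem:shatter}
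Let the alphabet $\Lambda$ be partitioned into singletons and triples $(+,0,-)$, with conflicts defined as above, and let $A\subseteq\Lambda^n$. There are at least $|A|$ words $\zeta\in\Lambda^n$ whose set $J$ of neutral positions has the following property. Some $x\in A$ is positive on $J$, and for every $S\subseteq J$ there is $x'\in A$ whose letters lie in the same parts as those of $x$ and which conflicts with $x$ exactly on $S$.
\end{lemma}
\begin{proof}
Process the coordinates one after another. When processing a coordinate, fix the other coordinates and a triple, and consider the subset of the triple that occurs in the current set. Replace it by the subset that contains $+$ if the old one meets $\{+,0\}$, contains $-$ if the old one meets $\{-,0\}$, and contains $0$ if the old one is the whole triple. Leave singletons unchanged. This never decreases the size.

Let $\zeta$ belong to the final set, and prescribe any members of the corresponding triples on $J$. Undoing the steps, we find a word of $A$ with the prescribed letters on $J$ that has, at each other position $i$, either the letter $\zeta_i$ or the neutral letter of its triple. Two such words never conflict outside $J$. Take $x$ positive on $J$, and $x'$ negative on $S$ and positive on $J\setminus S$.
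\end{proof}

\begin{corollary}\label{cor:keys}
For each $\delta>0$ there is $\delta'>0$ such that the following holds for all sufficiently large $M$. Let $A$ be a nonempty finite set and let $U\subseteq\cK^A$ have density at least $2^{-\delta'M|A|}$. Regard its elements as subsets of $A\times[3M]$. Then there are $y\in U$ and disjoint sets $J_0,J\subseteq y$, with $|J_0|\le\delta M|A|$ and $|J|\ge\frac34M|A|$, such that for every $S\subseteq J$ some $y'\in U$ has $y\cap y'=J_0\cup S$.
\end{corollary}
\begin{proof}
Put $N=3M|A|$. In this proof $o(\cdot)$ refers to $\delta'\to0$ and $M\to\infty$. Let $x$ be uniform on $\{+,0,-\}^N$, and let $x^+,x^-$ be its sets of positive and negative positions. Each of them lies in $\cK^A$ with probability at least $(3M+1)^{-|A|}$, hence in $U$ with probability $2^{-o(N)}$. By McDiarmid's inequality its expected Hamming distance from $U$ is $o(N)$. So for at least half of all $x$ there are sets $E^\pm$ of size $o(N)$ with $x^+\triangle E^+\in U$ and $x^-\triangle E^-\in U$.

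Fix $E^\pm$ and the letters on $E^+\cup E^-$, leaving a set of density $2^{-o(N)}$. An exponentially small fraction of all words have fewer than $N/4$ neutral letters. So Lemma~\ref{lem:shatter} gives a set $J$ of size at least $N/4$, which necessarily avoids the fixed positions. Put $y=x^+\triangle E^+$ and $y'=x'^-\triangle E^-$, with $x,x'$ from the lemma. Outside $E^+\cup E^-$ their intersection is $S$, and inside it is a fixed set $J_0$.
\end{proof}

\begin{theorem}\label{thm:main}
There are finite graphs $G,H$ and $\epsilon>0$ such that
\begin{enumerate}
\item $S_H^{\otimes n}\le S_G^{\otimes n}\otimes\mathcal I_2^{\otimes k_n}$ for all $n$, for some sequence $k_n=o(n)$;
\item $H^{\boxtimes n}\le G^{\boxtimes m}$ implies $m\ge(1+\epsilon)n$. In particular, $H^{\boxtimes n}\le G^{\boxtimes n}\boxtimes\overline{K_2}^{\boxtimes k}$ implies $k\ge\epsilon n$.
\end{enumerate}
\end{theorem}
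\begin{proof}
Take the graphs above. Part (i) is Proposition~\ref{prop:quantum}, and the second assertion of (ii) follows from the first because $\overline{K_2}\le G$. If the first fails for every $\epsilon$, then by taking powers and padding we obtain cohomomorphisms with $n\to\infty$ and $m=n+o(n)$. Let $\mathbf k$ be one of the key words provided by Proposition~\ref{prop:wiring}.

\emph{The network of $\mathbf k$.} Fix the word $\mathbf r$ of input port letters so that a dense set of register words remains. A uniform letter is neutral with probability $1/4$. Call a register \emph{poor} if some block has fewer than two neutral letters; a uniform register is poor with probability at most $\nu=s(s+1)(3/4)^{s-1}$. Words with more than $2\nu n$ poor registers are exponentially rare, so Lemma~\ref{lem:shatter} provides a word $\zeta$ with at most $2\nu n$ of them. We call the corresponding cells poor. The lemma also gives a base word $\mathbf d^*$. Any assignment of states to the cells that is blank on the poor ones equals $(\sigma(d_c,d_c^*))_c$ for some $\mathbf d$ in our set whose letters lie in the same parts as those of $\mathbf d^*$.

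Let $V$ consist of the $v\in V_0$ for which $\pi_0(v)$ is not poor. For $v,v'\in V$, put $tv=v'$ if $\pi_t(v)=\pi_0(v')$. For large $n$ this is a network with $|V|\ge(1-\eta)m$ and at most $\eta|V|$ undefined pairs, where $\eta=O(\nu)$ tends to $0$ as $M\to\infty$.

Given a labelling of $V$, assign the state of $v$ to the cell $\pi_0(v)$ and the blank state to all other cells, and take the corresponding $\mathbf d$. By Proposition~\ref{prop:wiring}, the outputs of $(\mathbf k,\mathbf d,\mathbf r)$ and of the \emph{base input} $(\mathbf k,\mathbf d^*,\mathbf r)$ have the same keys and are nowhere separated. A node of $V$ sees its own and its neighbours' states in the labelling, and every other node has blank state. So if the labelling were valid for zero weights and contained an alarm, two non-confusable inputs would have confusable outputs. Hence the network is quiet. Let $A$ be the set given by Proposition~\ref{prop:total}.

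\emph{Comparing different keys.} Colour $\mathbf k$ by the following data: $\mathbf d^*$, $\mathbf r$, the set $A$, and the output of the base input with the keys on $A$ omitted. The number of colours is at most
\[
2^{O(s^2D)m}\,|\cK|^{(2Q+1)\eta m}.
\]
Base inputs of the same colour and with different $\mathbf k$ are non-confusable, so their output keys on $A$ differ. Since $s^2D=O(\log^3M)$, the output keys of a largest colour class form a set $U\subseteq\cK^A$ of density at least $2^{-\delta'M|A|}$ for large $n$, where $\delta'\to0$ as $M\to\infty$.

Take $y,J_0,J$ from Corollary~\ref{cor:keys} with $\delta=10^{-3}$. Let $\mathbf k$ be the member of the class with output keys $y$, and consider the components of $A$ in its network. A node carries at most $M$ elements of $J$, so the components $K$ that carry fewer than $|K|$ of them cover at most $0.3|A|$ nodes. The components that carry more than $M|K|/100$ elements of $J_0$ cover at most $0.1|A|$ nodes. Choose a good component $K$ of neither kind.

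Now choose $S\subseteq J$, supported on $K$ and of size less than $a_K$, so that the corresponding $y'\in U$ satisfies
\[
\sum_{v\in K}w(y_v,y'_v)=M|K|-|J_0\cap(K\times[3M])|-|S|\equiv0\pmod{a_K}.
\]
This sum is at least $0.98M|K|$. By Proposition~\ref{prop:total} there is a valid labelling with a critical node for the weights $w(y_v,y'_v)$, extended by zero outside $A$. Let $\mathbf d$ realize it, and let $\mathbf k'$ be the member of the class with output keys $y'$.

The output of $(\mathbf k',\mathbf d^*,\mathbf r)$ is that of $(\mathbf k,\mathbf d^*,\mathbf r)$ with $y$ replaced by $y'$. It is therefore confusable with the output of $(\mathbf k,\mathbf d,\mathbf r)$ at every node. On the other hand, the labelling constructed in Proposition~\ref{prop:total} has $B\ne\emptyset$, and a state that records membership in $B$ is critical for every weight. So the inputs $(\mathbf k,\mathbf d,\mathbf r)$ and $(\mathbf k',\mathbf d^*,\mathbf r)$ are non-confusable, a contradiction.
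\end{proof}

\begin{corollary}\label{cor:spectrum}
The asymptotic preorder of $\ncgraphs$, restricted to $\graphs$, strictly contains the asymptotic preorder of $\graphs$. The image of the restriction map $\Delta(\ncgraphs,\le)\to\Delta(\graphs,\le)$ is not dense.
\end{corollary}
\begin{proof}
The containment holds because a qubit can carry a bit, and it is strict by Theorem~\ref{thm:main}. By part (ii) and Zuiddam's duality theorem, the open set $\{f:f(H)>f(G)\}$ is nonempty. If $f$ has an extension $\tilde f$, then part (i) gives $f(H)^n\le f(G)^n\tilde f(\mathcal I_2)^{o(n)}$, so $f(H)\le f(G)$.
\end{proof}

\section{Comments}

\begin{enumerate}
\item By teleportation, the qubits in Theorem~\ref{thm:main} can be replaced by $o(n)$ maximally entangled pairs and $o(n)$ further uses of $G$. For this pair of graphs, entanglement consumed at rate zero therefore gives a strictly better conversion rate than no entanglement.
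\item The Shannon capacity does not distinguish the two graphs. In both, the keys together with a product of bases give an independent set of size $|\cK|D^q$, and the tensor products used in Proposition~\ref{prop:wiring} give an orthonormal representation of that dimension. Whether the Shannon capacity of every graph is the infimum of its values at the extendable points remains open.
\item The graphs are very large, the proof gives no explicit $\epsilon$, and the number of qubits in our protocol is only slightly sublinear. It would be interesting to know whether $O(\log n)$ qubits suffice for some pair of graphs, and to describe explicitly a spectral point with $f(H)>f(G)$.
\end{enumerate}

\end{document}
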